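# Minimizing Class Variable Parameters over Variable-Orders Can Require Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Sugahara, Kato, Cussens, and Ueno learn a Bayesian network classifier in two steps: they maximize a score for every variable-order, and then keep the structure with the fewest class variable parameters. This study shows that the asymptotic guarantee of that rule can take effect only after exponentially many samples. The score is BIC, or BDeu with a fixed equivalent sample size. For any $\varepsilon,\delta>0$ and infinitely many $n$, we construct a tree-augmented naive Bayes distribution with $n$ features and Bayes error at most $\varepsilon$. One feature has a number of states depending on $\varepsilon$ and $\delta$, and the other variables are binary. At each sample size from $n^{12}$ to $2^{(1-\delta)n}$, the exact two-step rule returns a classifier with error $1/2$, with high probability. Under any fixed parent limit of at least two, which the true network satisfies, it does so at every sample size from $n^{12}$ on. Maximizing one global score is nearly Bayes optimal on the same data. We also determine the worst case without a parent limit. For a large odd number $n$ of binary features and a small fixed excess error $\varepsilon$, both the two-step rule and global maximization over class-rooted structures need $\Theta(n2^n/\varepsilon^2)$ samples, even if the optimal classifier has three class variable parameters.

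**Keywords:** Bayesian networks; classification; structure learning; sample complexity; marginal likelihood

## 1 Introduction

A Bayesian network classifier models a class variable jointly with its features, but only some of its parameters enter the prediction. The others still influence which structure is learned. Friedman et al. (1997) argued that dependences among features can dominate a likelihood-based score, and they observed that learned networks can classify worse than naive Bayes. Greiner et al. (1997) likewise distinguished fitting a distribution from answering queries accurately.

Sugahara et al. (2024, 2026) proposed to keep the marginal likelihood and to minimize the *number of class variable parameters (NCP)*, with the aim of making the estimated class-posterior converge faster. They gave two learning rules. The *two-step rule*, solved by their breadth-first and depth-first searches, maximizes BDeu within each variable-order and minimizes NCP across orders. The *penalized rule*, on which their integer program is based, maximizes log BDeu minus a multiple of NCP. Both have guarantees as the sample size tends to infinity.

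However, these guarantees do not say how many samples are needed. One might hope for a bound polynomial in the optimal NCP, or at least in the size of the true network. Earlier finite-sample work does not decide this question. Friedman and Yakhini (1996) and Zuk et al. (2006) analyze selection by one global score. Ghoshal and Honorio (2017) and Canonne et al. (2017) give information-theoretic bounds, which are polynomial for bounded in-degree. The sparsest permutation method of Raskutti and Uhler (2018) also minimizes complexity across orders, but it counts all edges.

This study shows that neither polynomial bound holds for the two-step rule, and that the first also fails for the penalized rule. For BIC and for BDeu with a fixed equivalent sample size, we prove the following as the number $n$ of features grows.

1. On certain tree-augmented naive Bayes (TAN) distributions with boundedly many states and arbitrarily small Bayes error, the two-step rule ignores every feature, with high probability, at sample sizes from $n^{12}$ to $2^{(1-\delta)n}$ (Theorem 1).
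2. With a fixed parent limit $d\ge2$, the rule is inconsistent on these distributions, although no variable has more than two true parents (Corollary 1).
3. The penalized rule, with weight at most the square root of the sample size, is nearly Bayes optimal on the same distributions from $n^{12}$ samples on (Theorem 2).
4. For an odd number of binary features and small fixed $\varepsilon$, the worst-case sample size is $\Theta(n2^n/\varepsilon^2)$, even with one relevant feature. This holds, without a parent limit, for the two-step rule and for the penalized rule over all class-rooted structures with an at most logarithmic weight (Theorems 3 and 4).

## 2 Background

This section fixes the notation and defines the two rules.

### 2.1 Bayesian network classifiers

Let $\mathbf V$ consist of a class variable $X_0$ and $n$ features, each with at least two states. A variable $X$ has $r_X$ states, and a set $\mathbf W$ has $q(\mathbf W)$ configurations. The data are $N$ independent samples from a distribution $P$. We write $H$ for entropy and $I$ for mutual information, with natural logarithms.

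Let $\Pi_X$ be the parents of $X$ in a DAG $G$. The DAG is *class-rooted* (a CRDAG) if $\Pi_{X_0}=\emptyset$. It is an *I-map* if $P$ equals $P_G=\prod_XP(X\mid\Pi_X)$. If $G$ is consistent with a variable-order in which $\mathbf{Pre}_X$ denotes the predecessors of $X$, then

$$\mathrm{KL}(P\|P_G)=\sum_XH(X\mid\Pi_X)-H(\mathbf V)=\sum_XI(X;\mathbf{Pre}_X\setminus\Pi_X\mid\Pi_X).\tag{1}$$

The score of $G$ is $Score(G)=\sum_XLS(X,\Pi_X)$. Put $r=r_X$ and $q=q(\mathbf W)$, and let $t_w$ and $t_{wx}$ be the sample counts. The maximized log likelihood is $LL(X,\mathbf W)=\sum_{w,x}t_{wx}\log(t_{wx}/t_w)$. All results hold for both of the following local scores:

$$\text{BIC:}\quad LS(X,\mathbf W)=LL(X,\mathbf W)-\tfrac12(r-1)q\log N,$$

$$\text{BDeu:}\quad LS(X,\mathbf W)=F(\mathbf W\cup\{X\})-F(\mathbf W),\qquad F(\mathbf A)=\sum_a\log\frac{\Gamma(t_a+N'/q(\mathbf A))}{\Gamma(N'/q(\mathbf A))}.$$

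The equivalent sample size $N'>0$ is fixed.

As in the experiments of Sugahara et al. (2026), a learned structure receives the expected a posteriori (EAP) parameters $(t_{wx}+1/(rq))/(t_w+1/q)$. The resulting network $B$ predicts its most probable class, with ties resolved in a fixed order. Its *excess error* is its misclassification probability minus the Bayes error. We use the standard bound

$$\text{excess error of }B\le\|P-P_B\|_1.\tag{2}$$

To see it, suppose that $B$ predicts $c$ at $x$ and the Bayes class is $c^*\ne c$. Then $P(c^*,x)-P(c,x)\le|P-P_B|(c^*,x)+|P-P_B|(c,x)$, and we sum over $x$.

### 2.2 Learning rules that minimize NCP

The NCP of a CRDAG is

$$\mathrm{NCP}(G)=r_{X_0}-1+\sum_{X:\,X_0\in\Pi_X}(r_X-1)q(\Pi_X).$$

A *Bayesian network optimal classifier (BNOC)* has an I-map CRDAG of minimum NCP. This notion and the next two rules are due to Sugahara et al. (2024, 2026).

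**Definition 1 Two-step rule**
*Fix a parent limit $d$, where $d=\infty$ means no limit. For each variable-order $\sigma$ beginning with $X_0$, let $\widehat G_\sigma$ maximize $Score$ among the DAGs consistent with $\sigma$ that have at most $d$ parents per variable. Return a $\widehat G_\sigma$ of minimum NCP.*

**Definition 2 Penalized rule**
*Fix $\gamma\ge0$ and a set $\mathcal G$ of CRDAGs. Return a maximizer of $Score(G)-\gamma\,\mathrm{NCP}(G)$ over $\mathcal G$.*

Our results concern exact solutions and hold however ties between structures are resolved. In particular, they apply to the depth-first branch-and-bound algorithm when it runs to completion with a valid heuristic.

## 3 A Lower Bound for the Two-Step Rule

For a binary class, a CRDAG has NCP $1$ if $X_0$ has no child, and at least $3$ otherwise. Therefore, the two-step rule returns a constant classifier as soon as $X_0$ is left without children in one of the $n!$ orders. The following distributions have such an order.

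**Definition 3 The distributions $P_{J,L,\ell}$**
*Let $J,L,\ell$ be positive integers, and put $b=1/(2\sqrt\ell)$. The class $X_0\in\{\pm1\}$ and one feature $S=(S_0,\dots,S_L)\in\{\pm1\}^{L+1}$, called the hub, are independent and uniform. The other features, called leaves, take values in $\{\pm1\}$ and are independent given $(X_0,S)$. They form $L+1$ blocks.*

- *Block $0$ has $J\ell$ leaves, each with conditional mean $(b/2)X_0S_0$.*
- *Block $i$, for $1\le i\le L$, has $\ell$ leaves, each with conditional mean $bS_i$.*

There are $n=(J+L)\ell+1$ features. The distribution is strictly positive, and the conditional probabilities of the leaves lie in $[1/4,3/4]$. Let $G^{\rm TAN}$ have edges from $X_0$ to every feature and from $S$ to every leaf. It is an I-map with in-degree two and fewer than $2^{L+2}n$ parameters.

Consider predicting the class by the sign of $S_0$ times the sum of block $0$. By Hoeffding's inequality, its error is at most $\exp(-J\ell(b/2)^2/2)$. Hence the Bayes error is at most $e^{-J/32}$.

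**Theorem 1** *Fix $J$ and $L$, and let $\ell\to\infty$. Suppose that*

$$N\ge n^{12},\qquad d\ge2,\qquad\min\{d,\log_2N\}\le L\ell.$$

*Given $N$ samples from $P_{J,L,\ell}$, with probability $1-o(1)$ the two-step rule with parent limit $d$ returns a structure in which $X_0$ has no child. Its error is then $1/2$. The $o(1)$ term is uniform in $N$ and $d$.*

The proof, which is in the appendix, uses an order that places the hub last. The leaves are jointly independent of the class, so none of them selects $X_0$ as a parent. The hub depends on all its predecessors, but its score supports at most $\log_2N$ parents. Each leaf of blocks $1,\dots,L$ is more informative about the hub than a leaf of block $0$, so those leaves fill all available places. The resulting large table adds nothing to NCP because it does not involve $X_0$.

Taking $J=\lceil32\log(1/\varepsilon)\rceil$ and $L=\lceil2J/\delta\rceil$ gives $L\ell\ge(1-\delta)n$ for large $\ell$. This yields the following corollary.

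**Corollary 1** *Let $\varepsilon,\delta\in(0,1/2)$. For infinitely many $n$, there is a strictly positive TAN distribution with $n$ features and Bayes error at most $\varepsilon$, in which one feature has $O_{\varepsilon,\delta}(1)$ states and all other variables are binary, with the following property. The two-step rule has error $1/2$ with probability at least $1-\varepsilon$*

1. *without a parent limit, for each $N$ with $n^{12}\le N\le2^{(1-\delta)n}$; and*
2. *with any parent limit $2\le d\le(1-\delta)n$, for each $N\ge n^{12}$.*

The second statement includes the limits from two to five that Sugahara et al. (2026) use for large datasets. For the first statement, a four-state hub ($L=1$) already gives failure up to $N=2^{(n-1)/(J+1)}$.

The distribution $P_{J,L,\ell}$ is not faithful to $G^{\rm TAN}$, but failure without a parent limit does not require unfaithfulness. For fixed $n$, only finitely many sample sizes are involved, and the probability that $X_0$ has no child is continuous in the parameters. The failure therefore persists on an open set of TAN parameters, almost all of which are faithful (Meek, 1995). We do not bound the size of this set.

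## 4 The Penalized Rule on the Same Distributions

The next theorem shows that the data and the score in Theorem 1 suffice for learning. The failure comes from comparing orders by NCP alone.

**Theorem 2** *Fix $J$ and $L$, and let $\ell\to\infty$. Suppose that $N\ge n^{12}$ and $0\le\gamma\le\sqrt N$, and let $\mathcal G$ be any set of CRDAGs containing $G^{\rm TAN}$. Given $N$ samples from $P_{J,L,\ell}$, the penalized rule has excess error $o(1)$ with probability $1-o(1)$, uniformly in $N$, $\gamma$, and $\mathcal G$.*

The proof is in the appendix. The theorem covers every parent limit $d\ge2$ and the exactly learned augmented naive Bayes classifier (Sugahara and Ueno, 2021). It also covers the reduced integer program of Sugahara et al. (2026), in which every nonempty parent set contains $X_0$. Thus the two rules need exponentially different sample sizes on these distributions.

## 5 Worst-Case Sample Size

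The distributions of Section 3 have few parameters in total. If only the NCP is small, the penalized rule can fail as well.

**Theorem 3** *There is an absolute constant $\varepsilon_0>0$ with the following property. Fix $0<\varepsilon\le\varepsilon_0$, and let $n\to\infty$ through odd integers. There is a strictly positive distribution of a binary class and $n$ binary features whose BNOC has NCP $3$ and for which, at*

$$N=\lceil10^{-4}\,n2^n/\varepsilon^2\rceil,$$

*the following holds with probability $1-o(1)$. The two-step rule without a parent limit, and the penalized rule over all CRDAGs for every $\gamma\ge0$, return a constant classifier with excess error greater than $\varepsilon$.*

A matching upper bound holds for every distribution.

**Theorem 4** *Let $P$ be arbitrary, $Q=q(\mathbf V)$, and $N\ge Q$. The penalized rule over all CRDAGs has expected excess error at most*

$$K_0\sqrt{Q(\log N+\gamma)/N},$$

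*where $K_0$ depends only on $N'$. The two-step rule without a parent limit satisfies the same bound with $\gamma=0$.*

Both proofs are in the appendix. In Section 3 we have $Q=2^{n+L+1}$, so the exponent $1-\delta$ in the first part of Corollary 1 cannot be replaced by a constant greater than one. Theorems 3 and 4, together with Markov's inequality, also give the following corollary.

**Corollary 2** *Consider either rule of Theorem 4, with $\gamma\le c\log N$ for a fixed $c$. Let $N^*$ be the least sample size from which on it has excess error at most $\varepsilon$ with probability at least $9/10$, for every binary distribution with $n$ features whose BNOC has NCP $3$. For fixed $0<\varepsilon\le\varepsilon_0$ and large odd $n$,*

$$N^*=\Theta(n2^n/\varepsilon^2),$$

*with constants depending only on $N'$ and $c$.*

For comparison, the empirical joint table needs only $O(2^n/\varepsilon^2)$ samples, by (2). The Bayes classifier of these distributions depends on one feature, so choosing the best one-feature classifier by training error needs only $O(\varepsilon^{-2}\log n)$.

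## 6 Conclusions

We showed that the guarantee for the two-step rule cannot be strengthened to a polynomial sample bound, even for TAN distributions. It also cannot be extended to a parent limit that the true network satisfies. The penalized rule avoids both failures on those distributions. However, over all CRDAGs it has no sample bound polynomial in $n$ and the optimal NCP.

These results are asymptotic worst-case statements, and the threshold $n^{12}$ is not optimized. They do not contradict the reported benchmark accuracies. We leave open whether Theorem 1 has an analogue for TAN distributions with only binary variables, and whether Theorem 3 has one for the reduced integer program.

## Appendix A.

This appendix proves two lemmas and then Theorems 1–4.

### A.1 Uniform estimates of local scores

The logarithmic bound on the size of BIC-optimal parent sets is known (de Campos and Ji, 2011), as are Stirling expansions of BDeu (Ueno, 2010). We need estimates that hold for all parent sets at once, including sparse tables, where BDeu behaves irregularly (Suzuki, 2017).

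For $\mathbf A\subseteq\mathbf V$, put $f_{\mathbf A}(a)=q(\mathbf A)P(\mathbf A=a)$. Let $\operatorname{avg}$ denote the uniform average over configurations. Call $P$ *$M$-regular* if every variable has at most $M$ states and, for every $\mathbf A$,

$$\operatorname{avg}f_{\mathbf A}^2\le M,\qquad\operatorname{avg}f_{\mathbf A}^{-1}\le M,\qquad\min_af_{\mathbf A}(a)\ge M^{-1}q(\mathbf A)^{-1/100}.$$

Set $\lambda(q)=\frac12q\log N$ for BIC and $\lambda(q)=\frac12q\log(qN)$ for BDeu.

**Lemma 1** *There are $K\ge1$ and $\eta\in(0,1)$, depending only on $M$ and $N'$, with the following property. Let $P$ be $M$-regular and $N\ge n^{12}$. With probability $1-o(1)$ as $n\to\infty$, uniformly in $P$ and $N$, the following hold for all $X$ and $\mathbf W\subseteq\mathbf V\setminus\{X\}$, where $r=r_X$ and $q=q(\mathbf W)$.*

*(a) If $q\le N$, then*

$$|LS(X,\mathbf W)+NH(X\mid\mathbf W)+(r-1)\lambda(q)|\le\rho(q):=K\Big(q+\frac{q^2\log N}N+N^{2/3}\Big).$$

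*(b) If $q\le\eta N$, then $\rho(q)\le\frac q{16}\log N+KN^{2/3}$, and every $\mathbf W'\subsetneq\mathbf W$ satisfies*

$$LS(X,\mathbf W')-LS(X,\mathbf W)\ge\tfrac q8\log N-NI(X;\mathbf W\setminus\mathbf W'\mid\mathbf W')-2KN^{2/3}.$$

*(c) If $q>\eta N$, then $LS(X,\mathbf W)\le-N\log r+N^{2/3}$.*

*(d) Let $X$ and $X_0$ be binary, $X_0\in\mathbf W$, $\mathbf W'=\mathbf W\setminus\{X_0\}$, and $q\le\eta N$. Suppose that some conditional distribution $R$ satisfies*

$$\chi^2:=E\Big[\frac{P(X\mid\mathbf W)}{R(X\mid\mathbf W')}\Big]-1\le\frac{q\log N}{100N}.$$

*Then $LS(X,\mathbf W)<LS(X,\mathbf W')$.*

*(e) Whenever $q(\mathbf A)\le MN^{3/4}$, every count satisfies $|t_a-NP(a)|\le N^{-1/10}NP(a)$.*

**Proof** Implicit constants depend only on $M$ and $N'$, and $n$ is large throughout.

*Part (e).* Each count in question has mean $\Omega(N^{1-(3/4)(1.01)})=\Omega(N^{0.24})$. By the Chernoff bound, it violates (e) with probability at most $2\exp(-\Omega(N^{0.04}))$. The sets $\mathbf A$ have $O(\log N)$ elements, so there are $\exp(O(\log^2N))$ such counts. A union bound proves (e).

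*Concentration.* Adding one sample changes a BDeu local score by

$$\log\frac{t_{wx}+N'/(rq)}{t_w+N'/q}.$$

Hence replacing one sample changes it by at most $c=O(\log N+\log q)=O(N^{1/12})$. For BIC the change is $O(\log N)$. The bounded differences inequality (McDiarmid, 1989) bounds the probability of a deviation $u$ from the mean by $2\exp(-2u^2/(Nc^2))$. For $u=N^{2/3}$, this is $2\exp(-\Omega(N^{1/6}))$. There are $(n+1)2^n=\exp(O(N^{1/12}))$ local scores. With probability $1-o(1)$, all of them therefore lie within $N^{2/3}$ of their means.

*Part (a).* Fix $\mathbf A$, and put $s=q(\mathbf A)$ and $\beta=N'/s$. Use $\Gamma(\beta)=\Gamma(1+\beta)/\beta$ and Stirling's formula. For every dataset,

$$F(\mathbf A)=\sum_at_a\log t_a-N-\sum_{a:\,t_a\ge1}\Big(\log s+\tfrac12\log t_a-\beta\log t_a\Big)+O(s),\tag{3}$$

where the constant depends only on $N'$.

A binomial variable $t$ with mean $\mu$ satisfies

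$$0\le E[t\log t]-\mu\log\mu\le1,\qquad\Pr(t=0)\le\frac1\mu,\qquad0\le E\log(t+1)-\log\mu\le\frac1\mu.$$

The first statement follows from Jensen's inequality and $\log(t/\mu)\le t/\mu-1$. The last follows from Jensen's inequality and $E[1/(t+1)]\le1/\mu$.

Put $\mu_a=NP(a)$. Regularity and $|\log f|\le f+1/f$ give

$$\sum_a\frac1{\mu_a}\le\frac{Ms^2}N,\qquad\sum_a\log\mu_a=s\log\frac Ns+O(s).\tag{4}$$

The terms $\beta\log t_a$ in (3) sum to at most $N'\log N$. Taking expectations, for $s\le MN$ we obtain

$$EF(\mathbf A)=N\log N-N-NH(\mathbf A)-\tfrac12s\log(sN)+O\Big(s+\frac{s^2\log N}N+\log N\Big).$$

Subtract the cases $\mathbf A=\mathbf W\cup\{X\}$ and $\mathbf A=\mathbf W$, and apply concentration. This proves (a) for BDeu. For BIC, the first binomial estimate gives $E\,LL(X,\mathbf W)=-NH(X\mid\mathbf W)+O(q)$, which suffices. This fixes $K$.

*Part (b).* Put $\eta=1/(32K)$. The bound on $\rho(q)$ holds once $\log N\ge32K$. Since $q(\mathbf W')\le q/2$, we have $\lambda(q)-\lambda(q(\mathbf W'))\ge\frac q4\log N$. Now apply (a) twice.

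*Part (c).* For BIC, $LL\le0$ and the penalty exceeds $N\log r$.

For BDeu, $e^{LS}$ is a product of sequential predictive probabilities. Each observed configuration of $\mathbf W$ contributes a factor $1/r$ at its first occurrence. Call a configuration *mixed* if it occurs with two different values of $X$. It then contributes a further factor of at most $N'/q$. All remaining factors are at most one. Let $C_1$ count the pairs of samples that agree on $\mathbf W$, and let $C_2$ count the mixed configurations. At least $N-C_1$ configurations are observed, so

$$LS(X,\mathbf W)\le-N\log r+C_1\log r-C_2\log(q/N').$$

Regularity gives $EC_1\le MN^2/q$.

By Markov's inequality, at most $q/2$ pairs $(w,x)$ have $f_{\mathbf W\cup\{X\}}(w,x)<1/(2M^2)$. Thus at least $q/2$ configurations $w$ have $P(w,x)\ge1/(2M^3q)$ for every $x$. Such a $w$ is mixed if it occurs with one specified value of $X$ in the first half of the data and with another in the second half. Since $N/q<1/\eta$, this has probability $\Omega(N^2/q^2)$. Hence $EC_2=\Omega(N^2/q)$.

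Because $\log(q/N')\to\infty$, we obtain $E\,LS(X,\mathbf W)\le-N\log r$. Concentration gives (c).

*Part (d).* We have

$$I(X;X_0\mid\mathbf W')\le E\log\frac{P(X\mid\mathbf W)}{R(X\mid\mathbf W')}\le\chi^2.$$

For $q>N^{3/4}$, the claim therefore follows from (b).

Let $q\le N^{3/4}$. On the event (e), equations (3) and (4) give

$$F(\mathbf A)=\sum_at_a\log t_a-N+N'\log N-\tfrac12s\log(sN)+O(s)$$

whenever $s=q(\mathbf A)\le MN^{3/4}$. For both scores it follows that $LS(X,\mathbf W)=LL(X,\mathbf W)-\lambda(q)+O(q)$, and likewise for $\mathbf W'$. With sums over the samples, define

$$\Lambda_1=LL(X,\mathbf W)-\sum\log P(x\mid w),\qquad\Lambda_2=\sum\log\frac{P(x\mid w)}{R(x\mid w')}.$$

Since $LL(X,\mathbf W')\ge\sum\log R(x\mid w')$, a violation of (d) implies $\Lambda_1+\Lambda_2\ge\frac q4\log N-O(q)$. Then $\Lambda_1\ge\frac q6\log N$ or $\Lambda_2\ge\frac q{13}\log N$.

Given the observed values of $\mathbf W$, the variable $\Lambda_1$ is a sum of at most $q$ independent terms $t_w\mathrm{KL}(\hat P(\cdot\mid w)\|P(\cdot\mid w))$, where $\hat P$ is the empirical distribution. By the Chernoff bound, each term exceeds $u$ with probability at most $2e^{-u}$. Thus $Ee^{\Lambda_1/2}\le3^q$. Also $Ee^{\Lambda_2}=(1+\chi^2)^N\le N^{q/100}$. The two alternatives together have probability at most

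$$3^qN^{-q/12}+N^{q/100-q/13}\le2N^{-q/16}\le2N^{-|\mathbf W|/8},$$

where we used $q\ge2|\mathbf W|$. At most $n^j$ pairs $(X,\mathbf W)$ have $X_0\in\mathbf W$ and $|\mathbf W|=j$. Finally, $2\sum_{j\ge1}(nN^{-1/8})^j=o(1)$. ∎

### A.2 The TAN distributions

A $\pm1$ variable with mean $u$ has entropy $\log2-\varphi(u)$, where

$$\varphi(u)=\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)}.$$

Consequently, $u^2/2\le\varphi(u)\le u^2$, and $\varphi(uv)\le v^2\varphi(u)$ for $|v|\le1$.

**Lemma 2** *For fixed $J,L$ and large $\ell$, the distribution $P_{J,L,\ell}$ is $M$-regular with $M=M(J,L)$. If $\mathbf W\subseteq\mathbf V\setminus\{S\}$ contains $s_i$ leaves of block $i$, then*

$$I(S;\mathbf W)=\mathbf 1\{X_0\in\mathbf W\}\sum_{s=0}^{s_0-1}\iota_{b/2}(s)+\sum_{i=1}^L\sum_{s=0}^{s_i-1}\iota_b(s),\tag{5}$$

*for numbers $\iota_u(s)$ satisfying $(1-u^2)^s\varphi(u)\le\iota_u(s)\le\varphi(u)$.*

**Proof** Put $T_0=X_0S_0$ and $T_i=S_i$ for $i\ge1$. The function $f_{\mathbf V}$ is a product of factors $1+uyT_i$, one for each leaf, with $u\in\{b,b/2\}$. Therefore

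$$\operatorname{avg}f_{\mathbf V}^2=\prod(1+u^2),\qquad\operatorname{avg}f_{\mathbf V}^{-1}=\prod(1-u^2)^{-1}.$$

Both are bounded because $\sum u^2=J/16+L/4$. Each $f_{\mathbf A}$ is a conditional average of $f_{\mathbf V}$, so Jensen's inequality gives the same bounds for it. Moreover, $f_{\mathbf A}\ge(1-b)^{|\mathbf A|}\ge q(\mathbf A)^{-1/100}$ for large $\ell$.

Next, let $T$ be a uniform sign, and let $Y_1,Y_2,\dots$ be conditionally independent signs with mean $uT$. With $m_s=E[T\mid Y_1,\dots,Y_s]$, define

$$\iota_u(s)=I(T;Y_{s+1}\mid Y_1,\dots,Y_s)=\varphi(u)-E\varphi(um_s).$$

This lies between $\varphi(u)E[1-m_s^2]$ and $\varphi(u)$. Furthermore,

$$E\sqrt{1-m_s^2}=\sum_y\sqrt{P(y\mid T=1)P(y\mid T=-1)}=(1-u^2)^{s/2},$$

so $E[1-m_s^2]\ge(1-u^2)^s$.

The groups $(X_0,S_0,\text{block }0)$ and $(S_i,\text{block }i)$, $i\ge1$, are independent, so their contributions to $I(S;\mathbf W)$ add. Block $0$ alone is independent of $S_0$, because $T_0$ is. Given $X_0$, the variables $S_0$ and $T_0$ determine each other. The chain rule now gives (5). ∎

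**Proof of Theorem 1** Assume the conclusions of Lemma 1. Let $\sigma$ list $X_0$, then one leaf from each block, then the remaining leaves, and finally $S$. Let $\mathbf W$ be any best parent set of a feature $X$ in this order, subject to the limit $d$, and put $q=q(\mathbf W)$. We show that $X_0\notin\mathbf W$.

First, $q\le\eta N$. This is immediate for the first $L+1$ leaves. Every other feature $X$ is uniform and has a preceding leaf $Y$ with $I(X;Y)\ge\varphi(b^2/4)=\Omega(n^{-2})$. For a leaf $X$, take $Y$ in the same block, and for the hub take $Y$ in block $1$. Since $N/n^2\ge N^{5/6}$, Lemma 1(a) gives

$$LS(X,\{Y\})\ge-N\log r_X+\Omega(N^{5/6}).$$

By Lemma 1(c), this exceeds the score of every set with more than $\eta N$ configurations.

Suppose that $X$ is a leaf. The vector $(T_0,\dots,T_L)$ is independent of $X_0$, and hence so is the vector of all leaves. Lemma 1(d) applies with $R=P(X\mid\mathbf W')$ and $\chi^2=0$. Thus $X_0\notin\mathbf W$.

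Now let $X=S$, and suppose that $X_0\in\mathbf W$. If $\mathbf W$ contains a leaf, deleting it lowers $I(S;\mathbf W)$ by at most $\varphi(b)\le b^2$. Optimality and Lemma 1(b) give

$$\tfrac q8\log N\le Nb^2+2KN^{2/3}.$$

Hence $q=O(N/(n\log N))$, which also holds if $\mathbf W=\{X_0\}$. It follows that $\rho(q)=o(N/n)$.

We have $|\mathbf W|\le\min\{d,\log_2N\}\le L\ell$ and $X_0\in\mathbf W$. So some leaf $Y$ of blocks $1,\dots,L$ is missing from $\mathbf W$. Form $\mathbf W^+$ by inserting $Y$ and deleting a leaf of block $0$, or deleting $X_0$ if $\mathbf W$ has no such leaf. This preserves both $|\mathbf W|$ and $q$.

By Lemma 2, the insertion raises the information about $S$ by at least $(1-\ell b^2)\varphi(b)=\frac34\varphi(b)$. The deletion lowers it by at most $\varphi(b/2)\le\frac14\varphi(b)$. Lemma 1(a) yields

$$LS(S,\mathbf W^+)-LS(S,\mathbf W)\ge\tfrac N2\varphi(b)-2\rho(q)\ge\frac N{16\ell}-o(N/n)>0,$$

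a contradiction.

Therefore $\mathrm{NCP}(\widehat G_\sigma)=1$. The returned structure must also have NCP $1$, so its prediction is constant. Its error is $1/2$ because $X_0$ is uniform. ∎

**Proof of Theorem 2** Assume the conclusions of Lemma 1. Let $G$ be the returned structure, and fix an order consistent with it that begins with $X_0$. Comparison with $G^{\rm TAN}$ gives

$$Score(G)\ge Score(G^{\rm TAN})-\gamma\,\mathrm{NCP}(G^{\rm TAN})\ge-NH(\mathbf V)-O(nN^{2/3}).$$

Put $q_X=q(\Pi_X)$, and define the nonnegative quantities

$$\Delta_X=\begin{cases}NI(X;\mathbf{Pre}_X\setminus\Pi_X\mid\Pi_X)+\frac18q_X\log N,&q_X\le\eta N,\\ NI(X;\mathbf{Pre}_X),&q_X>\eta N.\end{cases}$$

Every variable is uniform, so Lemma 1(a)–(c) gives

$$LS(X,\Pi_X)\le-NH(X\mid\mathbf{Pre}_X)-\Delta_X+KN^{2/3}.$$

Summing over $X$, we obtain

$$\sum_X\Delta_X=O(nN^{2/3})=O(N^{3/4})=o(N/n).\tag{6}$$

We claim that $q_X\le\eta N$ for every $X$. By Lemma 2, every increment $\iota$ appearing in (5) is $\Omega(1/n)$.

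- If $q_S>\eta N$, then $\mathbf{Pre}_S$ contains $X_0$ and a leaf. Hence $\Delta_S=\Omega(N/n)$, contrary to (6). So $q_S\le\eta N$, and (6) gives $q_S=o(N^{3/4})$.
- Every leaf before $S$ is a parent of $S$, since otherwise (5) again gives $\Delta_S=\Omega(N/n)$. Such a leaf $X$ therefore has $q_X\le2q_S\le\eta N$.
- A leaf $X$ after $S$ has $I(X;\mathbf{Pre}_X)\ge\varphi(b/2)=\Omega(1/n)$. Thus (6) excludes $q_X>\eta N$.

Equations (6) and (1) now give $q_X\le N^{3/4}$ for all $X$, and $\mathrm{KL}(P\|P_G)=O(N^{-1/4})$. By Lemma 1(e), each EAP parameter equals the true conditional probability times $1+O(N^{-1/10})$. Hence

$$\mathrm{KL}(P\|P_B)=O(N^{-1/4}+nN^{-1/10})=o(1).$$

Pinsker's inequality and (2) complete the proof. ∎

### A.3 The worst case

**Proof of Theorem 3** Put $k=n-1$. All variables take values in $\{\pm1\}$, and the features are $Y,Z_1,\dots,Z_k$. For $\varepsilon\le1/8$, define

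$$P(x_0,y,z)=2^{-n-1}(1+4\varepsilon x_0y)\big(1+\tfrac12y\,g(z)\big),\qquad g(z)=\prod_{i=1}^{k/2}\max(z_{2i-1},z_{2i}).$$

Call $Z_{2i-1}$ and $Z_{2i}$ *partners*. The function $g$ is the inner-product bent function (Rothaus, 1976). Since $\max(z,z')=(1+z+z'-zz')/2$, all its Fourier coefficients are $\pm2^{-k/2}$.

We have $1/4\le f_{\mathbf V}\le9/4$, so $P$ is $6$-regular. The class depends on $Y$ and is independent of $Z$ given $Y$. Thus the BNOC has NCP $3$, and the Bayes error is $1/2-2\varepsilon$. The marginal of $(X_0,Z)$ is proportional to $1+2\varepsilon x_0g(z)$. Hence $Z$ is uniform and $EX_0=o(1)$, so a constant classifier has excess error $2\varepsilon-o(1)>\varepsilon$.

It suffices to show that $X_0$ has no child in any CRDAG maximizing $Score$. Such a maximizer then also has the least possible NCP, which settles the penalized rule for every $\gamma\ge0$. For an order $\sigma$ that begins with $X_0$ and is consistent with it, $\widehat G_\sigma$ is another maximizer, which settles the two-step rule.

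*(1) A dependence bound.* Let $\mathbf B$ consist of all features, or of all features except one $Z_i$. We claim that there is an absolute $c_0>0$ such that

$$I(X;X'\mid X_0,\mathbf B\setminus\{X,X'\})\ge c_0\quad\text{for all distinct }X,X'\in\mathbf B.\tag{7}$$

Summing out $Z_i$, with partner $Z_{i'}$, replaces its factor in $g$ by $\mathbf 1\{z_{i'}=1\}$. Among the conditioning variables, require the partners of $X$ and $X'$ to equal $-1$, and $Z_{i'}$ to equal $1$, whenever these are present. This constrains at most three of the $Z_j$, so it has probability at least $1/8$.

On this event, apart from the factor $1+4\varepsilon x_0y\in[1/2,3/2]$, the conditional table of $(X,X')$ is proportional to $1\pm h/2$, where $h$ is one of

$$xx',\qquad x\mathbf 1\{x'=1\},\qquad x'\mathbf 1\{x=1\},\qquad\max(x,x').$$

Each of these $2\times2$ tables has determinant at least $1/2$ in absolute value. The omitted factor only rescales rows or columns. The normalized table therefore has determinant bounded away from zero, and Pinsker's inequality gives (7).

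*(2) The parents of $Y$.* Assume the conclusions of Lemma 1. In every DAG, $\sum_Xq(\Pi_X)\le2^{n+1}=O(N/\log N)$. Lemma 1(a) and (1) give, uniformly in $G$,

$$\frac{Score(G)}N=-H(\mathbf V)-\operatorname{loss}(G)+o(1),\qquad\operatorname{loss}(G):=\mathrm{KL}(P\|P_G)+\frac1N\sum_X\lambda(q(\Pi_X)).$$

Let $\kappa=\lim\lambda(2^k)/N$. It equals $2500\varepsilon^2\log2$ for BIC and $5000\varepsilon^2\log2$ for BDeu. For fixed $j$, we have $\lambda(2^{k+j})/N\to2^j\kappa$. Choose $\varepsilon_0\le1/8$ so that $2\kappa\le c_0$.

Consider the structure whose only edges are $Z_j\to Y$ for all $j$. Its divergence is $I(X_0;Y)\le16\varepsilon^2\le\kappa/10$, so its loss is at most $1.1\kappa+o(1)$. Every maximizer $G$ therefore satisfies

$$\operatorname{loss}(G)\le1.2\kappa<c_0.$$

Fix an order consistent with $G$ that begins with $X_0$. By (1) and (7), the last feature has all $k$ other features as parents. If it were some $Z_i$, the feature before it would likewise have all $k-1$ remaining features as parents. The loss would then be at least $1.5\kappa-o(1)$, which is impossible. So $Y$ is last and has every $Z_j$ as a parent. It cannot also have the parent $X_0$, because the loss would then be at least $2\kappa-o(1)$.

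*(3) The parents of $Z_j$.* Suppose that $Z_j$ has the parent set $\mathbf W=\mathbf W'\cup\{X_0\}$, with $q$ configurations. Since $Y$ is last, $\mathbf W'\subseteq\{Z_1,\dots,Z_k\}$. Put $m=E[g\mid\mathbf W',Z_j]$ and $m'=E[g\mid\mathbf W']$. Parseval's identity gives $\operatorname{avg}m^2=q2^{-k}$. With $R\equiv1/2$,

$$\chi^2=\operatorname{avg}\frac{4\varepsilon^2(m-m')^2}{1+2\varepsilon x_0m'}\le8\varepsilon^2q2^{-k}\le\frac{q\log N}{100N}.$$

The last step uses $N\le2\cdot10^{-4}n2^n/\varepsilon^2$ and $\log N\ge n\log2$. By Lemma 1(d), deleting the edge $X_0\to Z_j$ increases the score, a contradiction. Thus $X_0$ has no child. ∎

**Proof of Theorem 4** Let $\hat P$ be the empirical distribution and $G$ the returned structure. Let $G^c$ be a complete CRDAG. For the two-step rule, take it to be consistent with the selected order.

The BDeu score of $G^c$ telescopes to $F(\mathbf V)-F(\emptyset)$. Equation (3), which needs no regularity, gives

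$$Score(G^c)\ge-NH(\hat P)-O(Q\log N).$$

The same bound is immediate for BIC. Since $\mathrm{NCP}(G^c)=Q-1$, we have $Score(G)\ge Score(G^c)-\gamma Q$.

Either score is at most the maximized log likelihood. Each EAP parameter is at least $t_{wx}/(t_w+1/q)$. Passing to the EAP parameters therefore lowers the log likelihood of a variable by at most

$$\sum_{w:\,t_w\ge1}t_w\log\Big(1+\frac1{qt_w}\Big)\le1.$$

As $n+1\le Q$, it follows that $\mathrm{KL}(\hat P\|P_B)=O(Q(\log N+\gamma)/N)$. The Cauchy–Schwarz inequality gives $E\|P-\hat P\|_1\le\sqrt{Q/N}$. Pinsker's inequality, the triangle inequality, and (2) complete the proof. ∎

## References

C. L. Canonne, I. Diakonikolas, D. M. Kane, and A. Stewart. Testing Bayesian networks. In *Conference on Learning Theory*, 2017.

C. P. de Campos and Q. Ji. Efficient structure learning of Bayesian networks using constraints. *JMLR*, 12:663–689, 2011.

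N. Friedman, D. Geiger, and M. Goldszmidt. Bayesian network classifiers. *Machine Learning*, 29:131–163, 1997.

N. Friedman and Z. Yakhini. On the sample complexity of learning Bayesian networks. In *Uncertainty in Artificial Intelligence*, 1996.

A. Ghoshal and J. Honorio. Information-theoretic limits of Bayesian network structure learning. In *Artificial Intelligence and Statistics*, 2017.

R. Greiner, A. J. Grove, and D. Schuurmans. Learning Bayesian nets that perform well. In *Uncertainty in Artificial Intelligence*, 1997.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.

C. Meek. Strong completeness and faithfulness in Bayesian networks. In *Uncertainty in Artificial Intelligence*, 1995.

G. Raskutti and C. Uhler. Learning directed acyclic graph models based on sparsest permutations. *Stat*, 7:e183, 2018.

O. S. Rothaus. On "bent" functions. *Journal of Combinatorial Theory, Series A*, 20:300–305, 1976.

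S. Sugahara, K. Kato, J. Cussens, and M. Ueno. Learning Bayesian network classifiers to minimize class variable parameters. *JMLR*, 27(21):1–41, 2026.

S. Sugahara, K. Kato, and M. Ueno. Learning Bayesian network classifiers to minimize the class variable parameters. In *AAAI Conference on Artificial Intelligence*, 38:20540–20549, 2024.

S. Sugahara and M. Ueno. Exact learning augmented naive Bayes classifier. *Entropy*, 23, 2021.

J. Suzuki. A theoretical analysis of the BDeu scores in Bayesian network structure learning. *Behaviormetrika*, 44:97–116, 2017.

M. Ueno. Learning networks determined by the ratio of prior and data. In *Uncertainty in Artificial Intelligence*, 2010.

O. Zuk, S. Margel, and E. Domany. On the number of samples needed to learn the correct structure of a Bayesian network. In *Uncertainty in Artificial Intelligence*, 2006.
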